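# Completeness of Support Graphs for the Parameter Learning of Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the computational power of *support graphs*, the data structure on which the graphical EM algorithm of Sato and Kameya learns the parameters of logic programs. These graphs combine random choices by exclusive disjunctions and stochastically independent conjunctions. They are known to match the specialized algorithms for HMMs, PCFGs and singly connected Bayesian networks.

We prove that, with complement nodes and auxiliary random choices, they match every specialized arithmetic algorithm. Suppose an observation has a Boolean circuit of size $b$ and its likelihood has a multiplicatively disjoint arithmetic circuit of size $s$, with subtraction allowed. Then the observation has a support graph of size $O(b+s)$ that computes the same polynomial, and hence the same EM updates. General arithmetic circuits are simulated with polynomial overhead, and the minimum of $b+s$ determines the minimum graph size up to a polynomial.

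When the number of parameters is bounded, neither extension is needed. Under the original conditions, polynomial-size support graphs exist exactly for the observations that have polynomial-size Boolean circuits. With auxiliary choices of fixed probability, such graphs can be constructed in polynomial time exactly when the model admits lifted inference. Lower bounds show that complement nodes are necessary in general, and that without them our dependence on the number of parameters is essentially optimal.

## 1. Introduction

A generic learning algorithm is attractive only if its generality costs little. Sato and Kameya (2001) made this case for logic programs with probabilistic facts. They compile each observation into a *support graph* and run one algorithm, the *graphical EM algorithm*, in time linear in the graph. For HMMs, PCFGs and singly connected Bayesian networks, they showed that an iteration costs no more than in the algorithm designed for that class.

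How far does this match extend? Many tractable models are evaluated by methods that look nothing like summation over exclusive cases. Dependency trees use determinants, database queries use inclusion–exclusion, and relational models use *lifted inference*, which counts interchangeable individuals without grounding.

One might expect all of these to be out of reach. It is natural to read a support graph as a d-DNNF circuit (Darwiche & Marquis, 2002), in which the conjuncts of every conjunction mention disjoint variables. Such circuits need exponential size even for very simple relational models.

The definition of Sato and Kameya is more liberal, however. It asks only that conjuncts be *stochastically* independent for every parameter value (their Section 4.7, footnote 28). Two events can pass this test while depending on exactly the same random choices. We show that this difference makes support graphs complete. Our contributions are

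- a simulation of arithmetic circuits by support graphs with complement nodes, which preserves the observed event and the EM updates and characterizes the minimum graph size up to a polynomial (Theorems 4.1 and 4.2),
- a proof that, for boundedly many parameters, support graphs exactly as originally defined are as succinct as unrestricted Boolean circuits (Theorem 5.1),
- a completeness theorem for lifted inference (Theorem 5.2), and
- lower bounds that delimit these results (Section 6).

Informally, three elementary rules suffice for every efficient algebraic calculation of the probability of an efficiently recognizable event. They are additivity, the product rule for independent events, and the complement rule.

Section 2 fixes definitions. Section 3 develops a way to evaluate an arbitrary Boolean circuit using only independent conjunctions. Sections 4 and 5 prove the completeness theorems, and Section 6 the lower bounds. Section 7 discusses earlier work and limitations, and Section 8 concludes.

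## 2. Preliminaries

### 2.1 Switches and Support Graphs

A *switch* $i$ has a finite value set $V_i$ and parameters $\theta_{i,v}\ge 0$ with $\sum_v\theta_{i,v}=1$. Each *trial* of $i$ takes the value $v$ with probability $\theta_{i,v}$, and all trials are independent. The atom $\mathtt{msw}(i,n,v)$ says that the $n$-th trial of $i$ has value $v$. We write $\Theta$ for the set of all parameter vectors.

A *fixed switch* has constant positive probabilities, which are not learned and are not part of $\theta$. A *fair coin* is a trial of a fixed switch with two equally likely values.

An *event* is a Boolean function of finitely many trials. Under the finite support condition of Sato and Kameya, every observable atom is an event. Throughout, *independent* means independent for every $\theta\in\Theta$.

**Definition 2.1** A *support graph* is a rooted directed acyclic graph in which each node denotes an event and is one of the following:

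- an $\mathtt{msw}$ atom, *true* or *false*;
- a conjunction of two nodes that denote independent events;
- a disjunction of two nodes that denote exclusive events;
- the complement of a node.

It is a support graph *for* $G$ if its root is logically equivalent to $G$. Its *size* is its number of nodes. Trials that it reads in addition to those of $G$ are *auxiliary*.

Take a graph without complement nodes or fixed switches, and name each inner node by a table atom. The result is a ground definite program that satisfies the finite support, acyclic support, t-exclusiveness and independence conditions of Sato and Kameya. Their fifth condition, uniqueness, is unaffected when an observation is replaced by an equivalent event. Complement nodes and fixed switches are thus our only extensions.

### 2.2 EM Learning

Each node has an *inside polynomial* $\beta$. It is $\theta_{i,v}$ at an atom, a product at a conjunction, a sum at a disjunction, and $1-\beta$ at a complement. At *true*, *false* and atoms of fixed switches it is the corresponding constant. We treat $\beta$ as a formal polynomial and do not simplify it by $\sum_v\theta_{i,v}=1$. On $\Theta$ it equals the probability of the node.

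An upward pass evaluates the inside polynomial of the root. A downward pass applies the chain rule and yields all the numbers

$$\eta_{i,v}=\theta_{i,v}\,\partial\beta/\partial\theta_{i,v}.$$

A complement node only changes a sign in this pass. For observations $G_1,\dots,G_T$, the graphical EM algorithm makes the new $\theta_{i,v}$ proportional to $\sum_t\eta^t_{i,v}/\beta^t$. An iteration takes a number of arithmetic operations linear in the size of the graphs.

Suppose $G$ is a finite disjunction of exclusive explanations $S$, and $S$ contains $\sigma_{i,v}(S)$ atoms with switch $i$ and value $v$. Its *explanation polynomial* is

$$f_G=\sum_S\prod_{i,v}\theta_{i,v}^{\sigma_{i,v}(S)}.$$

Then $\theta_{i,v}\,\partial f_G/\partial\theta_{i,v}=\sum_S\sigma_{i,v}(S)P(S\mid\theta)$. This is the count used by the EM algorithm whose hidden data are the explanations, of which Baum–Welch and Inside-Outside are instances. A graph with $\beta=f_G$ therefore reproduces that algorithm exactly.

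For other graphs, a small correction gives the counts of the EM algorithm whose hidden data are all the trials of $G$.

**Proposition 2.1** *Let $G$ be defined on $n_i$ trials of each switch $i$, and let $N_{i,v}$ count those with value $v$. For any support graph for $G$ and any $\theta\in\Theta$ with positive entries,*

$$E[N_{i,v}\,1_G]=\eta_{i,v}+\theta_{i,v}\Big(n_i\beta-\sum_u\eta_{i,u}\Big).$$

(Proof) Let $h=\sum_{x\models G}\prod\theta_{i,v}^{N_{i,v}(x)}$. The left side is $\theta_{i,v}\,\partial h/\partial\theta_{i,v}$. Since $h-\beta$ vanishes on $\Theta$, the derivative $\lambda_i=\partial(h-\beta)/\partial\theta_{i,v}$ does not depend on $v$. Multiply by $\theta_{i,v}$ and sum over $v$. Euler's identity gives $\lambda_i=n_i\beta-\sum_u\eta_{i,u}$. Q.E.D.

### 2.3 Circuits

A *Boolean circuit* has $\mathtt{msw}$ atoms as inputs and unrestricted $\wedge$ and $\neg$ gates. An *arithmetic circuit* has parameters and real constants as leaves and binary $+$ and $\times$ gates. It is *monotone* if its constants are nonnegative. Size is again the number of nodes.

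An arithmetic circuit is *multiplicatively disjoint* if the two subcircuits entering any $\times$ gate share no node (Malod & Portier, 2008). We also require such a circuit to have its constants in $[-1,1]$; the constant $-1$ provides subtraction. Formulas and algebraic branching programs with such constants are multiplicatively disjoint, as are the forward and inside recursions.

The restriction costs only a polynomial. Appendix A proves the following standard fact in the form we need.

**Lemma 2.1** *Let an arithmetic circuit of size $s$ compute a polynomial $f$ of degree at most $d$, where $d\ge1$. Suppose every node has absolute value at most $2^\lambda$ when all variables are $0$, where $\lambda\ge0$. Then $f$ has a multiplicatively disjoint circuit of size $O(sd^2(d+\lambda))$.*

## 3. Computing with Independent Events

We write $[Z=z]$ for the event that $Z$ takes the value $z$. A finite-valued random variable $Z$ is *represented* in a graph under construction if every $[Z=z]$ is denoted by a node. Trials are represented by their atoms.

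**Lemma 3.1** *Let $Z_1,\dots,Z_r$ be represented and mutually independent, with ranges of sizes $k_1,\dots,k_r$. Any function of them can be represented by adding $O(rk_1\cdots k_r)$ nodes, none of them a complement.*

(Proof) Form all conjunctions $[Z_1=z_1]\wedge\cdots\wedge[Z_r=z_r]$. They are pairwise exclusive, so we may join those on which the function has the same value. Q.E.D.

### 3.1 Motivating Example

Let the entries of an $n\times n$ zero-one matrix be trials of a single switch, and let $G$ say that it is a permutation matrix. Every d-DNNF for $G$ has size $2^{\Omega(n)}$ (Proposition 6.1). We construct a support graph of size $O(n^3)$, with no complement and no auxiliary trial.

Suppose $X$ is an $m\times m$ matrix of represented, mutually independent variables, each distributed as the switch. Let $J$ be the first column with a $1$ in row 1, or $m$ if there is none. All events $[J\le c]$ and $[J>c]$ are built from row 1 with $O(m)$ nodes.

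Delete row 1 and column $J$ to obtain $X'$. Its entries are represented by

$$[X'_{r,c}=v]=\big([J>c]\wedge[X_{r+1,c}=v]\big)\vee\big([J\le c]\wedge[X_{r+1,c+1}=v]\big).$$

Given row 1 and column $J$, the entries of $X'$ are mutually independent and distributed as the switch. So $X'$ is a matrix of the same kind as $X$.

For the same reason, $X'$ is independent of the event $A$ that row 1 contains exactly one $1$ and the column of that $1$ contains no other. The event $A$ takes $O(m^2)$ nodes. Finally, $X$ is a permutation matrix exactly when $A$ holds and $X'$ is a permutation matrix, and this conjunction is legal. Recursion gives the size $O(n^3)$.

The conjuncts here share variables. They are independent because relabeling identically distributed variables does not change their law. We now turn this observation into a general tool.

### 3.2 Masking a Boolean Circuit

Let $X$ be a tuple of trials. *Masks* are represented variables $U_1,U_2,U_3$ with values in $\{0,1,\bot\}$ such that

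- $X,U_1,U_2,U_3$ are mutually independent, and
- $P(U_j=0\mid\theta)=P(U_j=1\mid\theta)$ for all $j$ and $\theta$.

Three fair coins are masks that never take the value $\bot$. Section 5 uses masks that do.

Put $U=(U_1,U_2,U_3)$. Let $W=1$ if no mask is $\bot$, and $W=0$ otherwise. For a Boolean function $g$ of $X$, define

$$U_j^g=U_j\oplus W g(X).$$

Here and below, a product containing $W$ is $0$ when $W=0$, and $\bot\oplus0=\bot$.

Call a triple a *rearrangement* if it equals $U$ when $W=0$ and, for each value of $X$, is obtained from $U$ by a permutation of $\{0,1\}^3$ when $W=1$. The eight points of $\{0,1\}^3$ are equally likely values of $U$. Hence a rearrangement has, given $X$, the same law as $U$. In particular, its three components are mutually independent. They also determine $W$.

**Lemma 3.2** *Take a Boolean circuit of size $b$ over $X$ whose inputs and their negations are already nodes. Then $U_1^g,U_2^g,U_3^g$ can be represented for all its gates $g$ by adding $O(b)$ nodes, none of them a complement.*

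(Proof) We proceed gate by gate, applying Lemma 3.1 a bounded number of times at each. By symmetry it suffices to treat $U_3$.

For an input $\xi$, the variable $U_3^\xi$ is a function of the independent variables $\xi,U_1,U_2,U_3$. For a negation, $U_3^{\neg g}=U_3^g\oplus W$ is a function of the rearrangement $(U_1,U_2,U_3^g)$.

For a conjunction $g\wedge h$, put $T_0=U_3$ and

$$\begin{aligned}T_1&=T_0\oplus WU_1^gU_2^h, & T_2&=T_1\oplus WU_1^gU_2,\\ T_3&=T_2\oplus WU_1U_2^h, & T_4&=T_3\oplus WU_1U_2.\end{aligned}$$

Each $T_l$ is a function of a triple $(U_1',U_2',T_{l-1})$ with $U_1'\in\{U_1,U_1^g\}$ and $U_2'\in\{U_2,U_2^h\}$. For fixed $X$ and $W=1$, this triple has the form

$$\big(U_1\oplus c_1,\ U_2\oplus c_2,\ U_3\oplus\varphi(U_1,U_2)\big),$$

so it is a rearrangement. Thus each $T_l$ can be represented. When $W=1$, the four added terms sum to $(U_1^g\oplus U_1)(U_2^h\oplus U_2)=gh$. Hence $T_4=U_3^{g\wedge h}$. Q.E.D.

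The event $g$ itself has not become a node. It can nevertheless control any exchange that preserves a distribution.

**Lemma 3.3** *Let $Z$ be represented and independent of $(X,U)$, with a range of size $k$. Let $\tau$ be an involution of this range that preserves the law of $Z$ for every $\theta$. If $U_1^g$ is represented, then so is*

$$Z'=\tau^{Wg(X)}(Z)$$

*after adding $O(k)$ nodes, none of them a complement. Moreover, $Z'$ has the law of $Z$ and is independent of $(X,U)$.*

(Proof) The variable $Z''=\tau^{WU_1^g}(Z)$ is a function of the mutually independent variables $U_1^g,U_2,U_3,Z$. Given $(X,U)$, it is either $Z$ or $\tau(Z)$. So it has the law of $Z$ and is independent of $(X,U)$.

Now $Z'=\tau^{WU_1}(Z'')$ is a function of the mutually independent variables $U_1,U_2,U_3,Z''$, and the same argument applies. Q.E.D.

### 3.3 Removing the Mask

The next lemma converts a *numerical* relation between two events into a node for one of them. No logical relation between the two is required.

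**Lemma 3.4** *Let the masks be fair coins, and let $A$ and $E$ be events determined by $X$. Suppose $U_1^A$ is represented, $E$ is a node, and*

$$P(A\mid\theta)=\tfrac14+\tfrac12P(E\mid\theta)\qquad\text{for all }\theta\in\Theta.\tag{1}$$

*Then a node for $A$ is obtained by adding $O(1)$ nodes, none of them a complement.*

(Proof) Let $Z$ be a new trial of a fixed switch, uniform on the integers modulo 4. For each $z$, let $\tau_z$ exchange $z$ and $z+1$, and represent $Z_z=\tau_z^{A}(Z)$ by Lemma 3.3. This variable is uniform and independent of $E$. Hence

$$M_z=[Z_z=z+1]\ \vee\ \big([Z_z\in\{z+2,z+3\}]\wedge E\big)$$

is a legal node, and $P(M_z)=P(A)$ by (1).

If $Z=z$, then $Z_z$ equals $z+1$ when $A$ holds and $z$ otherwise. Therefore $[Z=z]\wedge M_z$ is the event $[Z=z]\wedge A$. Its probability is

$$\tfrac14P(A)=P(Z=z)\,P(M_z),$$

so this conjunction is also legal. The four conjunctions are exclusive, and their disjunction is $A$. Q.E.D.

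We also need the inside polynomial of this node. Suppose $U_1^A$ comes from Lemma 3.2 and each input $\xi$ is negated by a complement node. Then the nodes representing $U_j^\xi$ have the inside polynomial $\frac12\beta(\xi)+\frac12(1-\beta(\xi))=\frac12$.

All nodes representing later masked variables, including the $Z_z$, are built from these and from atoms of fixed switches. Their inside polynomials are constants, equal to their probabilities. Consequently, as formal polynomials,

$$\beta(A)=\tfrac14+\tfrac12\beta(E).\tag{2}$$

## 4. Completeness of the Graphical EM Algorithm

We first build an event, logically unrelated to the observation, whose probability contains a scaled-down copy of the likelihood. Lemma 3.4 transfers this probability to an event defined from the observation. We then undo the scaling, one factor of two at a time.

### 4.1 Encoding an Arithmetic Circuit

**Lemma 4.1** *Let $f$ have a multiplicatively disjoint circuit of size $s$. For some integer $0\le m\le s$, there is an event $E$ with a support graph of size $O(s)$ whose inside polynomial is $\frac12(1-2^{-m}f)$.*

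(Proof) Let $f_g$ be the polynomial at node $g$. We define an integer $m(g)$ and represent a variable $S_g\in\{+1,-1\}$ so that

$$\beta([S_g=\pm1])=\tfrac12\big(1\pm2^{-m(g)}f_g\big).\tag{3}$$

Every node uses new trials of its own.

- At a leaf $\theta_{i,v}$, put $m(g)=0$. Let $S_g=+1$ if a trial of $i$ has value $v$, and let $S_g$ be a fair sign otherwise. The negation of the atom is a complement node.
- At a constant $c$, put $m(g)=0$. Let $S_g=+1$ with fixed probability $(1+c)/2$.
- At $g=u\times v$, put $m(g)=m(u)+m(v)$ and $S_g=S_uS_v$. By multiplicative disjointness the factors read disjoint trials, so Lemma 3.1 applies.
- At $g=u+v$, put $m(g)=1+\max(m(u),m(v))$. A fixed switch selects $S_u$ with probability $2^{m(u)-m(g)}$, selects $S_v$ with probability $2^{m(v)-m(g)}$, and otherwise selects a fair sign. The selecting trial is independent of each alternative, and the cases are exclusive.

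Each case takes $O(1)$ nodes and satisfies (3). By induction and disjointness, $m(g)$ is at most the number of $+$ gates in the subcircuit of $g$. Take $E=[S_g=-1]$ for the output node $g$. Q.E.D.

### 4.2 The Simulation

**Theorem 4.1** *Let the event $G$ have a Boolean circuit of size $b$. Let $f$ be a polynomial that equals $P(G\mid\theta)$ on $\Theta$ and has a multiplicatively disjoint circuit of size $s$. Then $G$ has a support graph of size $O(b+s)$ whose inside polynomial is $f$. The graph can be constructed from the two circuits in $O(b+s)$ steps.*

(Proof) Take $E$ and $m$ from Lemma 4.1, and put $l=m+2$. Let $C_1,\dots,C_l$ be new fair coins. Define the events

$$G_j=G\wedge C_1\wedge\cdots\wedge C_j,\qquad A=C_1\wedge\neg G_l,\qquad B_j=C_j\oplus G_{j-1},$$

with $G_0=G$ and $1\le j\le l$.

Let $X$ consist of the trials of $G$, those of $E$ and the coins $C_j$. One Boolean circuit of size $O(b+l)$ computes $A$ and all the $B_j$. Apply Lemma 3.2 to it, with three further fair coins as masks and with inputs negated by complement nodes.

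Since $G_l$ implies $C_1$, on $\Theta$ we have

$$P(A)=\tfrac12-2^{-l}f=\tfrac14+\tfrac12P(E).$$

By Lemma 3.4 and (2), $A$ becomes a node with inside polynomial $\frac12-2^{-l}f$.

Since $C_j$ is independent of $G_{j-1}$, we have $P(B_j)=\frac12$. Apply Lemma 3.4 with $C_1$ in the role of $E$. Each $B_j$ becomes a node with inside polynomial $\frac12$.

Whenever a node $D$ implies a node $D'$, their difference

$$D'\setminus D=\neg(\neg D'\vee D)$$

is a legal node with inside polynomial $\beta(D')-\beta(D)$. In particular, $G_l=C_1\setminus A$ is a node with inside polynomial $2^{-l}f$.

Now suppose $G_j$ is a node with inside polynomial $\varphi$, where $j\ge1$. It implies $C_j$. The difference $C_j\setminus G_j$ is the event $C_j\wedge\neg G_{j-1}$, which implies $B_j$. Removing it from $B_j$ leaves $\neg C_j\wedge G_{j-1}$. Hence

$$G_{j-1}=G_j\ \vee\ \big(B_j\setminus(C_j\setminus G_j)\big),$$

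and this disjunction is exclusive. Its inside polynomial is $\varphi+\frac12-(\frac12-\varphi)=2\varphi$.

After $l$ such steps, each adding $O(1)$ nodes, we reach $G_0=G$ with inside polynomial $f$. Q.E.D.

Taking $f$ to be the explanation polynomial extends the comparisons of Sato and Kameya to all models.

**Corollary 4.1** *Suppose each observation $G_t$ has a Boolean circuit of size $b_t$, and its explanation polynomial has a multiplicatively disjoint circuit of size $s_t$. Then there are support graphs for the $G_t$ on which the graphical EM algorithm takes $O(\sum_t(b_t+s_t))$ operations per iteration. From the same initial values, it produces the same parameter sequence as the EM algorithm whose hidden data are the explanations.*

By Lemma 2.1, general arithmetic circuits are covered with polynomial overhead.

The auxiliary trials can often be reduced. If all constants are $\pm1$, each selection in Lemma 4.1 can be made with $O(s)$ fair coins. Fair coins are then the only fixed switches needed, at size $O(b+s^2)$.

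If no switch occurs on both sides of a $\times$ gate, all leaves belonging to one switch may read the same trial. That trial may be one of the trials of $G$, because the proof never assumes that $E$ and $G$ are independent.

Both remarks apply to the *safe* unions of conjunctive queries of Dalvi and Suciu (2012). For a fixed safe query, their algorithm evaluates a polynomial-size formula that uses inclusion–exclusion and multiplies only subqueries over disjoint sets of tuples. So every safe query has polynomial-size support graphs that read only the database tuples and fair coins.

### 4.3 The Size of the Smallest Support Graph

Let $\mathrm S(G)$ be the minimum size of a support graph for $G$, with auxiliary trials allowed. Let $\mathrm B(G)$ be the minimum size of a Boolean circuit for $G$. Let $\mathrm A(G)$ be the minimum size of a multiplicatively disjoint circuit whose value is $P(G\mid\theta)$ on $\Theta$.

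**Theorem 4.2** *For every event $G$,*

$$\mathrm S(G)=O\big(\mathrm B(G)+\mathrm A(G)\big),\qquad \mathrm B(G)=O\big(\mathrm S(G)\big),\qquad \mathrm A(G)=O\big(\mathrm S(G)^4\big).$$

(Proof) The first bound is Theorem 4.1. For the second, assign arbitrary values to the auxiliary trials of a support graph.

For the third, read a graph of size $S$ as an arithmetic circuit. For each learnable switch, eliminate one parameter by $\sum_v\theta_{i,v}=1$. Choose a value absent from the graph whenever there is one, so that the substitutions add only $O(S)$ nodes.

Setting the remaining parameters to $0$ gives a point of $\Theta$. There every original node has a value in $[0,1]$, and every added node has a value in $[-1,1]$. The root computes the probability of an event on at most $S$ trials, so it has degree at most $S$. Apply Lemma 2.1. Q.E.D.

## 5. Models with Few Parameters

Relational models reuse a few switches in many trials. For them, complement nodes are unnecessary.

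The *type* of a sequence of trials records how often each switch takes each value. Sequences of the same type are equally probable for every $\theta$.

### 5.1 The Original Conditions Suffice

**Theorem 5.1** *Let $G$ be an event on $n$ trials of switches that have $K$ values in total, and let $G$ have a Boolean circuit of size $b$. Then $G$ has a support graph of size $b\,(n+K)^{O(K)}$ with no complement node and no auxiliary trial.*

(Proof) We take the masks from the trials of $G$ itself. We then make $G$ imitate an event that has the same probability and a small decision diagram.

*Step 1: reserving trials.* The *pattern* of an assignment lists, for each switch $i$ and value $v$, the first four trials of $i$ with value $v$, or all of them if there are fewer. There are at most $(n+1)^{4K}$ patterns, and they are exclusive. It suffices to treat the event $G_\pi=G\wedge[\text{pattern}=\pi]$ for one pattern $\pi$ that occurs.

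Call a value *full* if four trials are listed for it. Under $\pi$, every unlisted trial takes a full value. Call a switch *active* if it has at least two full values.

Let $R$ consist of the listed trials and all trials of inactive switches. The pattern determines their values $r^*$. Let $X=(X_1,\dots,X_m)$ be the remaining trials. Then

$$G_\pi=[R=r^*]\wedge g(X),$$

where $g$ has a circuit of size $O(b+nK)$ and is true only on sequences of full values. If $X$ is empty, $G_\pi$ is false or a conjunction of atoms, and we are done.

Otherwise, choose two full values $a,a'$ of an active switch. For $j=1,2,3$, pair the $j$-th trial listed for $a$ with the $j$-th trial listed for $a'$. Let $U_j$ be $0$ if this pair shows $(a,a')$, $1$ if it shows $(a',a)$, and $\bot$ otherwise. These are masks for $X$, represented by Lemma 3.1. Also, $R=r^*$ implies $W=1$.

*Step 2: a diagram with the right counts.* Let $c_k$ be the number of sequences of type $k$ on which $g$ is true. When $c_k>0$, let $y_k$ be the $c_k$-th sequence of type $k$ in lexicographic order.

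The *state* of a prefix records its type and, for each $y_k$, whether the prefix is smaller than, equal to or larger than the prefix of $y_k$ of the same length. With $T\le(n+1)^K$ types, there are at most $T(2T+1)$ states of each length.

A state and the next value determine the next state. The states of prefixes therefore form a layered deterministic diagram with $L=(n+K)^{O(K)}$ edges.

A final state of type $k$ *accepts* if $c_k>0$ and its sequences are at most $y_k$. The diagram accepts exactly $c_k$ sequences of type $k$. In particular, accepted sequences contain only full values.

*Step 3: routing inputs through the diagram.* The sequences ending in a given final state define an integer flow from the initial state to that state. Repeatedly choose a path of positive flow and subtract its smallest edge flow. This decomposes the flow into at most $L$ paths with integer multiplicities.

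For type $k$, the accepting paths have total multiplicity $c_k$. List the sequences $x$ of type $k$ with $g(x)=1$ in lexicographic order. Assign them to these paths in consecutive blocks whose sizes are the multiplicities. Assign the sequences with $g(x)=0$ to the rejecting paths of type $k$ in the same way.

Let $Y(x)=(Y_1,\dots,Y_m)$ be the sequence spelled by the path assigned to $x$. It has three properties.

- (i) The diagram accepts $Y(x)$ exactly when $g(x)=1$.
- (ii) For every edge, $Y(X)$ and $X$ traverse it with the same probability. Indeed, within each type the two counts agree.
- (iii) All the predicates $[Y_j\ne v]$ are computed by one Boolean circuit of size $O(b)+(n+K)^{O(K)}$. It evaluates $g(x)$, finds the type of $x$, and compares $x$ with the block boundaries.

Apply Lemma 3.2 to the circuit in (iii). The negation of an atom is the exclusive disjunction of the other atoms of that trial, so no complement node is needed.

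*Step 4: the graph.* Let $X_j$ be a trial of switch $i$, and let $v$ be a full value of $i$. Choose another full value $v'$ of $i$. Let $Z$ be the pair consisting of the fourth trials listed for $v$ and for $v'$. It is independent of $(X,U)$.

Use Lemma 3.3 to swap the two components of $Z$ under the control of $[Y_j\neq v]$. Let $M_{j,v}$ be the node saying that the first component is then $v$. We have

$$P(M_{j,v})=\theta_{i,v},\qquad\text{and}\qquad M_{j,v}=[Y_j=v]\ \text{ whenever }R=r^*.\tag{4}$$

For a state $q$, define the event

$$H_q=[R=r^*]\wedge[Y(X)\text{ passes through }q].$$

Let $q$ be a state of prefixes of length $j-1$. By (4), $H_q\wedge M_{j,v}$ says that $R=r^*$ and $Y(X)$ leaves $q$ by the edge labeled $v$. Since $R$ and $X$ are independent, (ii) gives

$$P(H_q\wedge M_{j,v})=P(R=r^*)\,P(X\text{ passes through }q)\,\theta_{i,v}=P(H_q)\,P(M_{j,v}).$$

So this conjunction is legal.

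We build $H_q$, layer by layer, for the states on accepting paths. For the initial state it is a conjunction of atoms of distinct trials. For a later state it is the exclusive disjunction of the conjunctions belonging to its incoming edges. Those edges lie on accepting paths, so their labels are full.

By (i), $G_\pi$ is the exclusive disjunction of the $H_q$ over the accepting states. Summing the sizes over all patterns gives the bound. Q.E.D.

A support graph is itself a Boolean circuit, so we obtain an exact characterization.

**Corollary 5.1** *Over a fixed finite set of switches, a family of events has polynomial-size support graphs satisfying the original conditions if and only if it has polynomial-size Boolean circuits.*

By Proposition 2.1, the usual EM update is recovered from these graphs in linear time.

### 5.2 Lifted Inference

Theorem 5.1 does not say how to find the counts $c_k$ or the block boundaries, so it does not conflict with the hardness of counting. We now identify when graphs can be found efficiently.

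Consider a relational model with one switch for each relation and one trial for each ground tuple. Let $G_N$ say that a fixed sentence holds on a domain of size $N$. The model is *domain-liftable* if $P(G_N\mid\theta)$ can be computed in time polynomial in $N$ (Van den Broeck, 2011). The next theorem applies whatever method establishes this.

**Theorem 5.2** *Let $G_1,G_2,\dots$ be events over a fixed finite set of switches. Suppose a Boolean circuit for $G_N$ can be produced in time polynomial in $N$. The following are equivalent.*

*(a) For rational $\theta$, the probability $P(G_N\mid\theta)$ can be computed in time polynomial in $N$ and the length of $\theta$.*

*(b) A support graph for $G_N$ can be produced in time polynomial in $N$. It has no complement node, and its auxiliary trials belong to fixed switches with rational probabilities.*

(Proof) Assume (b) and evaluate the graph. Each intermediate value is the probability of an event on polynomially many trials, so it has polynomial length. This gives (a).

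Assume (a) and write $G=G_N$. Let $M_k$ be the number of assignments of type $k$, of which $c_k$ satisfy $G$. Substitute $\theta_{i,v}=z_{i,v}/\sum_uz_{i,u}$ in $P(G\mid\theta)$ and clear denominators. We get $\sum_kc_kz^k$, which has polynomial degree in boundedly many variables. Interpolation yields all the $c_k$ in polynomial time.

Let $D_k$ say that the type is $k$. Reading the trials in order and remembering the type of the prefix gives a polynomial-size graph for it. Let $C$ be a fair coin. It suffices to build $G\wedge D_k\wedge C$ for each $k$ with $c_k>0$, since $\neg C$ is treated in the same way and all these events are exclusive.

Given $D_k$, the event $G\wedge C$ has the constant probability $p=c_k/(2M_k)\le\frac12$. Write $p=q_1\cdots q_l$ with $q_1=\dots=q_{l-1}=\frac12$ and $q_l\in(\frac14,\frac12]$. The number $l$ is polynomial in $N$.

Let $\mu$ be the law of independent bits with means $q_1,\dots,q_l$. Using new trials of fixed switches, define bits $B_1,\dots,B_l$ as follows.

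- If $D_k$ fails, draw them from $\mu$.
- If $G\wedge D_k\wedge C$ holds, set them all to $1$.
- Otherwise, draw them from $\mu$ conditioned on not all being $1$. One fixed switch selects the position of the first $0$, and the later bits are drawn independently.

The bits have law $\mu$ both given $D_k$ and given $\neg D_k$. Hence $D_k,B_1,\dots,B_l$ are mutually independent, and their conjunction is $G\wedge D_k\wedge C$.

Each $B_j$ has a polynomial-size Boolean circuit. It satisfies (1) when $E$ is an atom of a fixed switch with probability $2q_j-\frac12$. Lemmas 3.2 and 3.4 make it a node, with input atoms negated by disjunctions. Q.E.D.

For example, every sentence of two-variable logic with counting quantifiers satisfies (a) (Kuželka, 2021). Each such sentence can therefore be learned in polynomial time per iteration by the ground, propositional graphical EM algorithm, with the correction of Proposition 2.1.

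## 6. Lower Bounds

Without complement nodes, a support graph remains subject to lower bounds for monotone arithmetic circuits, whatever auxiliary trials it uses.

Choose a value $v_i$ of each learnable switch $i$. Express $P(G\mid\theta)$ in the other parameters, and let $P_0$ be its nonzero homogeneous part of lowest degree.

**Lemma 6.1** *If a satisfiable event $G$ has a support graph of size $S$ without complement nodes, then $P_0$ has a monotone circuit of size at most $S$.*

(Proof) The inside polynomial has nonnegative coefficients. Substituting $1-\sum_{v\ne v_i}\theta_{i,v}$ for $\theta_{i,v_i}$ therefore gives the same lowest-degree part as substituting $1$. So set each $\theta_{i,v_i}$ to $1$ in the circuit and remove zero nodes. At every $+$ gate whose inputs have different lowest degrees, keep only the input with the smaller one. The resulting circuit computes $P_0$. Q.E.D.

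Jerrum and Snir (1982) proved that monotone circuits need size $2^{\Omega(n)}$ for the $n\times n$ permanent. They proved the same for the directed spanning tree polynomial

$$\mathrm{ST}_n=\sum_\nu\prod_{u=2}^n\theta_{u,\nu(u)},$$

where $\nu$ ranges over the parent maps of trees on $\{1,\dots,n\}$ rooted at $1$.

**Proposition 6.1** *The permutation matrix event of Section 3.1 requires d-DNNFs of size $2^{\Omega(n)}$.*

(Proof) A d-DNNF remains a support graph when every matrix entry is given its own switch. With $v_i=0$, the polynomial $P_0$ is the permanent. Q.E.D.

Next, let each word $u=2,\dots,n$ choose its head in $\{1,\dots,n\}$ by one trial of its own switch. Let $G^{\rm tree}_n$ say that these choices form a tree rooted at $1$. This is the observation underlying non-projective dependency models.

**Proposition 6.2** *The event $G^{\rm tree}_n$ has support graphs of polynomial size. Without complement nodes it requires size $2^{\Omega(n)}$, even with auxiliary trials.*

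(Proof) Its probability is $\mathrm{ST}_n$, which is a determinant by the matrix-tree theorem. The determinant has polynomial-size algebraic branching programs (Mahajan & Vinay, 1997), so Theorem 4.1 applies.

For the lower bound, take $v_u=u$. The polynomial $\mathrm{ST}_n$ is homogeneous and contains no $\theta_{u,u}$. Thus $P_0=\mathrm{ST}_n$. Q.E.D.

Finally, the exponent in Theorem 5.1 must grow linearly with $K$.

**Proposition 6.3** *For each $k\ge1$ and odd prime $p$, there is an event on $n=4k(p-1)$ trials, with $K=8k$ values in total and a Boolean circuit of size $n^{O(1)}$, whose support graphs without complement nodes have size at least $\frac12(n/K)^{K/8}$.*

(Proof) Take $4k$ zero-one switches with $p-1$ trials each. Identify the field of order $p^k$ with $\{0,\dots,p-1\}^k$ through a basis. Let the event say that the vector counting the ones of each switch is

$$e(a)=\big(a,\ a^2,\ (p-1)\mathbf 1-a,\ (p-1)\mathbf 1-a^2\big)$$

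for some field element $a$.

All the $e(a)$ have the same coordinate sum. With $v_i=0$, they are therefore exactly the exponent vectors of $P_0$.

If $e(a)+e(a')=e(c)+e(c')$, then $a,a'$ and $c,c'$ have the same sum and the same sum of squares in the field. Hence $\{a,a'\}=\{c,c'\}$. Lemma A.1 and Lemma 6.1 give size at least $p^k/2$, and $p>n/K$. Q.E.D.

Table 1 collects the bounds.

| Parameters | Complement nodes | Auxiliary trials | Minimum size |
|---|---|---|---|
| arbitrary | yes | yes | polynomially equivalent to $\mathrm B(G)+\mathrm A(G)$ |
| arbitrary | no | yes | can be exponential when $\mathrm B(G)+\mathrm A(G)$ is polynomial |
| $K$ values | no | no | at most $\mathrm B(G)(n+K)^{O(K)}$, and $(n/K)^{\Omega(K)}$ can be necessary |
| bounded | no | no | polynomially equivalent to $\mathrm B(G)$ |

Table 1: The size of support graphs

## 7. Related Work and Discussion

### 7.1 Related Work

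The closest line of work studies circuits whose conjunctions are *decomposable*, meaning that the conjuncts mention disjoint variables. These are d-DNNFs and, when negation is allowed everywhere, d-D circuits.

Beame, Li, Roy and Suciu (2017) proved that the circuits produced by standard model counters cannot efficiently simulate the algorithm for safe queries. Monet (2020) showed that d-D circuits can do so for an important family of safe queries. Whether they can for all safe queries is the intensional–extensional problem. Wilhelm (2026) refuted the combinatorial conjecture proposed as a route to it, and reports the problem as open.

Theorem 4.1 gives a positive answer when decomposability is replaced by stochastic independence and fair coins are available. It does so for arithmetic circuits in general. It does not settle the question for d-D circuits.

Lifted inference has been developed through first-order rules and representations (Van den Broeck, 2011), including lifted explanation graphs for logic programs (Nampally & Ramakrishnan, 2016). Niepert and Van den Broeck (2014) explained its tractability by exchangeability. Our use of types follows that view. The completeness results in this area that we know of concern particular logical fragments, whereas Theorem 5.2 covers every liftable model.

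Several of our tools come from elsewhere.

- Masking each wire with a random bit is a standard defense against side-channel attacks (Ishai, Sahai & Wagner, 2003). The four-term conjunction in Lemma 3.2 is essentially the masked gate of Trichina (2003), and is close to the register computations of Ben-Or and Cleve (1992).
- Masks made from two biased trials are due to von Neumann (1951). Controlled exchanges are the gates of Fredkin and Toffoli (1982).
- Hiding a polynomial as a small perturbation of an easy one, as in Lemma 4.1, follows Hrubeš (2020).
- Passing to the lowest-degree part is the method of Jerrum and Snir (1982). The downward pass is the differentiation method of Baur and Strassen (1983).

The steps we believe to be new are the removal of masks in Lemma 3.4, the doubling step in Theorem 4.1, and the routing argument in Theorem 5.1.

### 7.2 Limitations and Potential Problems

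Our theorems show what support graphs can express efficiently. They do not make any specialized algorithm faster. The graphs also come from a compiler, and tabled search on a naturally written program will not usually find them.

We count arithmetic operations. In Theorem 4.1 the likelihood passes through a stage where it is a perturbation of $\frac12$ scaled by $2^{-m-2}$. A numerical implementation would need correspondingly higher precision.

Stochastic independence is hard to verify. Given a Boolean circuit $A$ on fair coins, carry out the constructions of Lemmas 3.2 and 3.4 with a fair coin as $E$. The result is a legal support graph exactly when $A$ is true on half of its inputs. Checking legality is therefore $\mathrm{C_=P}$-hard. Our graphs are legal by construction.

Finally, a graph that is legal for tied parameters need not remain legal when individual trials are fixed by new evidence. Nor should one expect a Viterbi pass over it to find a most probable explanation.

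### 7.3 Future Directions

The example in Section 3.1 suggests a programming construct that relabels trials according to earlier outcomes. Its correctness is evident, and it already gives exponential savings over d-DNNFs. It would be useful to know how much of lifted inference it captures.

On the theoretical side, we do not know whether fixed switches can be removed from Theorem 4.1 when auxiliary trials of the learnable switches remain available.

## 8. Conclusion

The agreement between the graphical EM algorithm and specialized algorithms extends far beyond the three model classes for which it was established. With complement nodes and auxiliary trials, an observation has a small support graph exactly when it has a small Boolean circuit and its likelihood has a small multiplicatively disjoint arithmetic circuit. The graph then reproduces the specialized EM updates.

With boundedly many parameters, the original conditions already give the full succinctness of Boolean circuits. With auxiliary fixed switches, efficient construction is equivalent to liftability. All of these results rest on the requirement that conjuncts be independent in probability, which allows them to share random choices.

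## Appendix A. Two Facts on Arithmetic Circuits

We first prove Lemma 2.1. The argument combines homogenization with the duplication of nodes used by Malod and Portier (2008).

(Proof of Lemma 2.1) Let $g^{(j)}$ be the homogeneous part of degree $j$ at node $g$. For $1\le j\le d$ and $0\le t\le d-j$, create a node $(g,j,t)$ that computes $g^{(j)}$.

For a leaf $g$, this is a new leaf, either the variable or $0$. For $g=u+v$, it is $(u,j,t)+(v,j,t)$. For $g=u\times v$, it is

$$u^{(0)}\cdot(v,j,t)+v^{(0)}\cdot(u,j,t)+\sum_{0<a<j}(u,a,t)\cdot(v,j-a,t+a).$$

Each occurrence of a constant $u^{(0)}$ or $v^{(0)}$ gets its own formula of size $O(1+\lambda)$. This is a constant in $[-1,1]$ multiplied by $\lceil\lambda\rceil$ factors $1+1$.

Every triple $(g',j',t')$ below $(g,j,t)$ has its interval $(t',t'+j']$ inside $(t,t+j]$. The two factors of every product therefore share no node.

Output the constant term of $f$ plus $\sum_j(\text{root},j,0)$. There are $O(sd^2)$ triples, each costing $O(d+\lambda)$ nodes. Q.E.D.

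The second fact is a special case of a bound of Gashkov and Sergeev (2012). We include a proof.

**Lemma A.1** *Let $Q$ be the set of exponent vectors of a polynomial, with $|Q|\ge2$. Suppose $a+a'=c+c'$ implies $\{a,a'\}=\{c,c'\}$ for elements of $Q$. Then every monotone circuit for the polynomial has size at least $|Q|/2$.*

(Proof) We may assume that every node is nonzero and reaches the root. Let $I(g)$ be the set of exponent vectors at $g$. Let $O(g)$ be the set of sums obtained by following a path from $g$ to the root and adding an exponent vector of the sibling at each product. Then $I(g)+O(g)\subseteq Q$.

One of these two sets is a singleton. Otherwise, take $x\ne x'$ in $I(g)$ and $y\ne y'$ in $O(g)$. The identity $(x+y)+(x'+y')=(x+y')+(x'+y)$ then contradicts the hypothesis.

Call $g$ *simple* if $|I(g)|=1$. A product that is not simple has exactly one child that is not simple. If it had two, either child would have both of its sets larger than one.

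Trace a given $a\in Q$ down from the root. At a sum, move to a child that supplies the current monomial. At a product, move to the child that is not simple. We eventually pass from a sum $g$ that is not simple to a simple child $u$.

Both $O(g)$ and $I(u)$ are singletons, and $a$ is the sum of their elements. So the edge from $g$ to $u$ determines $a$. Each node has at most two children, and the bound follows. Q.E.D.
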